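# Disjoint Learning with One Partially Observed Network: A Separator Law for Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational model can be fitted to a single network *jointly*, from the whole graph, or *disjointly*, from small subgraphs. For fully labeled, weakly dependent networks, existing analysis separates the two approaches only by their variance. Often, however, part of each node's state is never recorded: we may see what the users of a social network post, but not what they believe. In this work, we study the worst-case cost of disjoint learning for such partially observed Markov networks, on an arbitrary graph of bounded degree. Let $s$ be the least number of nodes whose removal breaks the $n$-node graph into pieces of size at most $R$, and let $M$ bound the interaction strength at a node. For a fixed template with a compact parameter set, joint maximum likelihood has error $O(\log n)$ in Bhattacharyya divergence, and a piecewise estimator has error at most $Ms+O(\log n)$.

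Our main result is that the term $Ms$ is unavoidable on every such graph and for every $R$, provided $M\gtrsim\log(2n/s)$, with constants depending only on the degree. There is a pairwise model with two parameter values this far apart that agree exactly on every union of non-adjacent subgraphs of size at most $R$. Paths show that the order of the condition on $M$ cannot be improved for pairwise models. It follows that disjoint learning is consistent for all exponentially identifiable models if and only if $s=o(n)$. Otherwise there is a one-parameter model, with independent clique features, in which maximum likelihood converges at rate $n^{-1/2}$ and no disjoint learner is consistent.

## 1 Introduction

Statistical relational learning often has only one large graph to learn from. Its likelihood is usually intractable, so it is common to extract small subgraphs and fit the model to those. Xiang and Neville (2011) identified the resulting question as central to the field: does learning from the whole graph beat learning from its subgraphs, by how much, and when? For fully labeled networks with bounded degree and weak dependence, they argued that both approaches are consistent, and that larger subgraphs only reduce the asymptotic variance.

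That conclusion relies on seeing complete Markov blankets. If part of every label is hidden, the observations around a subgraph no longer screen it from the rest of the network. A parameter may then affect the law of the whole network while leaving every small subgraph unchanged. Such examples are known on specially chosen graphs. But an analyst does not choose the graph, and needs to know how much can be missed on a *given* network with a *given* subgraph size.

We answer this in terms of one graph quantity. Let $s_R(G)$ be the least number of nodes that must be removed from $G$ to leave components of at most $R$ nodes. Suppose $G$ has $n$ nodes and degree at most $d$. We prove that the largest divergence that models of strength $M$ can conceal from all learners with components of size $R$ lies between
$$\frac{M\,s_R(G)}{560\,d}\qquad\text{and}\qquad M\,s_R(G),$$
provided $M$ exceeds a degree-dependent multiple of $\log(2n/s_R(G))$. We call this the *separator law*.

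The upper bound is elementary, and our contribution is the lower bound. A parity constraint spread over $R+1$ nodes hides one bit, but noise erases that bit as $R$ grows. We need to hide order $Ms_R(G)$ bits, using only the edges of the given graph, at a strength that depends on $R$ only through $s_R(G)/n$.

The law gives an exact criterion for consistency. On bounded-degree graphs, subgraphs of size $R_n$ suffice for all exponentially identifiable models precisely when $s_{R_n}(G_n)=o(n)$. On planar networks any growing size suffices, while on expanders even half of the network does not. Weak dependence plays no role in this criterion. The upper bound does not use it, and in our lower bound the labels of non-adjacent node sets are exactly independent.

Section 2 defines the models and learners. Section 3 proves the separator law and the consistency criterion, with the longer arguments placed in the appendix. Section 4 evaluates the law on familiar networks. Related work and open questions close the paper.

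## 2 Model Formulation

We use the templated Markov networks of Xiang and Neville (2011), with one change: only part of each label is observed. Throughout, $G=(V,E)$ has $n$ nodes and maximum degree at most $d$. Logarithms are natural unless a base is shown.

### 2.1 Partially Observed Templated Markov Networks

Each node has a label $y_v=(z_v,o_v)$ in a finite set $\mathcal Z\times\mathcal O$. The part $z_v$ is hidden and the part $o_v$ is observed. The graph and its attributes $\mathbf x$ are known. Each clique $C\in\mathcal C(G)$ is a connected set of nodes, and its template assigns it a feature vector $\boldsymbol\phi^C=\boldsymbol\phi_T(\mathbf x^C,\mathbf y^C)\in\mathbb R^p$. For $\theta$ in a compact set $\Theta\subset\mathbb R^p$,
$$P_\theta(\mathbf y)=\frac1{Z(\theta;\mathbf x)}\exp\Big\langle\theta,\sum_{C\in\mathcal C(G)}\boldsymbol\phi^C\Big\rangle,\qquad P_\theta(\mathbf o)=\sum_{\mathbf z}P_\theta(\mathbf z,\mathbf o).\tag{1}$$
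The data are one draw $O\sim P_{\theta_0}$. A model is *pairwise* if its cliques are nodes and edges of $G$.

**Definition 1** (Local finiteness and strength). *A model is locally finite with constant $L$, and has strength at most $M$, if for all $v\in V$ and $\theta\in\Theta$,*
$$\sum_{C\ni v}\max_{\mathbf y,\mathbf y'}\|\boldsymbol\phi^C(\mathbf y)-\boldsymbol\phi^C(\mathbf y')\|\le L,\qquad \sum_{C\ni v}\operatorname{osc}\langle\theta,\boldsymbol\phi^C\rangle\le M,$$
*where* osc *is the maximum minus the minimum over labelings.*

We repeatedly use the following fact. Multiplying a distribution by $e^g$ and renormalizing changes the log-probability of any event by at most $\operatorname{osc}g$. In particular,
$$|\log P_\theta(\mathbf o)-\log P_{\theta'}(\mathbf o)|\le Ln\|\theta-\theta'\|.\tag{2}$$

Parameters of hidden-variable models need not be identifiable, so we measure error by the Bhattacharyya divergence between the observed laws:
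$$B(\theta,\theta')=-\log\sum_{\mathbf o}\sqrt{P_\theta(\mathbf o)P_{\theta'}(\mathbf o)}.$$
The likelihood ratio test between $\theta$ and $\theta'$ errs with probability at most $e^{-B}$, by Markov's inequality. The KL divergence in either direction is at least $2B$, by Jensen's inequality.

| Symbol | Meaning |
|---|---|
| $n$, $d$ | number of nodes, degree bound |
| $O^U$ | observations on the node set $U$ |
| $R$ | largest component available to a disjoint learner |
| $s_R(G)$ | size of a smallest $R$-separator |
| $\Gamma(G,R,M)$ | largest divergence invisible to disjoint learners |
| $\hat\theta$, $\tilde\theta$ | joint MLE, piecewise estimator |

Table 1: Notation.

### 2.2 Disjoint Learners and Separators

Call $U\subseteq V$ *$R$-scattered* if every connected component of the induced graph $G[U]$ has at most $R$ nodes. The complement of such a set is an *$R$-separator*.

**Definition 2** (Disjoint learner). *An $R$-disjoint learner knows the graph, the attributes and the templates. It reads observations one node at a time, possibly adaptively and at random, keeping the set of nodes it has read $R$-scattered. It then outputs a point of $\Theta$.*

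Such a learner may read any number of subgraphs and combine them by any computation.

The joint MLE $\hat\theta$ maximizes $P_\theta(O)$. For a disjoint counterpart, fix a smallest $R$-separator $W$. For each component $S$ of $G-W$, let $P^S_\theta$ be model (1) on $S$, using only the cliques inside $S$. The *piecewise estimator* is
$$\tilde\theta\in\operatorname*{argmax}_{\theta\in\Theta}\sum_S\log P^S_\theta(O^S).\tag{3}$$

**Definition 3** (Invisible divergence). *$\Gamma(G,R,M)$ is the supremum of $B(\theta,\theta')$ over all pairwise models on $G$ of strength at most $M$, and all $\theta,\theta'\in\Theta$ under which $O^U$ has the same law for every $R$-scattered $U$.*

A separator can carry only a limited amount of information, whether or not the model is pairwise.

**Proposition 1.** *Let a model have strength at most $M$, and let $W\subseteq V$. Let $\tilde P_\theta$ be the model obtained by deleting all cliques that meet $W$. Then:*

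*i) $|\log P_\theta(\mathbf o)-\log\tilde P_\theta(\mathbf o)|\le M|W|$ for all $\theta$ and $\mathbf o$.*

*ii) If $O^{V\setminus W}$ has the same law under $\theta$ and $\theta'$, then $B(\theta,\theta')\le M|W|$.*

**Proof.** The deleted log-potentials have total oscillation at most $M|W|$, which gives i).

For the same reason, the conditional law of $\mathbf y^W$ given all other labels is at least $e^{-M|W|}$ times the uniform law. Summing out the hidden variables gives
$$P_\theta(\mathbf o^W\mid\mathbf o^{V\setminus W})\ge e^{-M|W|}|\mathcal O|^{-|W|},$$
and the same holds for $\theta'$. Since the marginals on $V\setminus W$ agree, $\sum_{\mathbf o}\sqrt{P_\theta P_{\theta'}}\ge e^{-M|W|}$. □

## 3 Analysis of Estimators

We first bound the errors of the two estimators. We then show that no disjoint learner improves on (3) by more than a constant factor in the worst case, once $M$ is large enough. Finally we derive the asymptotic criterion.

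### 3.1 Error of the Joint and Piecewise Estimators

Let $N$ be the size of a smallest $1/(Ln)$-net contained in $\Theta$. Then $N\le|\Theta|$, and $\log N=O(\log n)$ for fixed $L$ and $\Theta$.

**Proposition 2.** *For every model of strength at most $M$, every $\theta_0\in\Theta$ and every $t>0$, with probability at least $1-e^{-t}$,*
$$B(\theta_0,\hat\theta)\le\log N+t+1,\qquad B(\theta_0,\tilde\theta)\le M\,s_R(G)+\log N+t+1.$$

**Proof.** The variable $Q_\theta=\sqrt{P_\theta(O)/P_{\theta_0}(O)}$ has mean $e^{-B(\theta_0,\theta)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every net point satisfies
$$B(\theta_0,\theta)+\log Q_\theta\le\log N+t.$$
By (2), moving to the nearest net point changes each term on the left by at most $1/2$. So the inequality holds on all of $\Theta$ once $1$ is added on the right.

For the MLE, $\log Q_{\hat\theta}\ge0$. For the piecewise estimator, connectedness of the cliques gives
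$$\tilde P_\theta(O)=|\mathcal O|^{-|W|}\prod_SP^S_\theta(O^S).$$
Thus $\tilde\theta$ maximizes $\tilde P_\theta(O)$. Proposition 1 i), applied at $\tilde\theta$ and at $\theta_0$, gives $\log Q_{\tilde\theta}\ge-Ms_R(G)$. □

### 3.2 The Separator Law

The lower bound needs a local linear map whose output is unconstrained on every scattered set but heavily constrained on the whole graph. Lemma 1 provides one on any graph (see Appendix A.1 for the proof).

**Lemma 1.** *Let $s=s_R(G)\ge1$, and let the integer $a$ satisfy $2^a\ge160\,d\,(n/s)^2$. There are integers $0\le b_v\le5ad$ and matrices $A_{v,e}\in\mathbb F_2^{\,b_v\times6a}$, one for each node $v$ and edge $e\ni v$, such that the linear map*
$$(\zeta_e)_{e\in E}\longmapsto\Big(\sum_{e\ni v}A_{v,e}\,\zeta_e\Big)_{v\in V},\qquad \zeta_e\in\mathbb F_2^{6a},\tag{4}$$
*has the following properties:*

*i) Its image has codimension at least $as/4$.*

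*ii) For every $R$-scattered $U$, its projection to the coordinates of $U$ is onto.*

We turn such maps into strictly positive Markov networks with the following *parity template*. Put $b=5ad$.

- The observed part of a label is $o_v\in\mathbb F_2^b$.
- The hidden part $z_v$ consists of a private block in $\mathbb F_2^b$ and $d$ further blocks in $\mathbb F_2^{6a}$.
- The attributes assign a different one of these $d$ blocks, written $z_{v,e}$, to each edge $e\ni v$. They also give each node a binary matrix $A_v$ of size $b\times(b+6ad)$.

There is one real parameter $\theta\ge0$, and the features are
$$\phi^{v}=\mathbb 1\{o_v=A_vz_v\},\qquad \phi^{e}=\tfrac1d\,\mathbb 1\{z_{u,e}=z_{v,e}\}\quad(e=uv).\tag{5}$$
The template depends only on $a$ and $d$. Its strength at $\theta$ is at most $2\theta$.

Define the residuals $\xi_v=o_v+A_vz_v$ and $\xi_e=z_{u,e}+z_{v,e}$. A labeling corresponds, by a linear bijection, to its residuals together with the *free blocks*: one of the two blocks on each edge, and all blocks not assigned to an edge. The weight (1) is a product of functions of single residuals. Hence the free blocks are uniform, and the residuals are independent of them and of one another.

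In particular, the clique features are mutually independent. Also, $y_v$ depends only on variables attached to $v$ or to its edges, so disjoint non-adjacent node sets have independent labels.

Let $\Lambda\subseteq(\mathbb F_2^b)^V$ be the space of observations attainable with all residuals zero. By linearity,
$$O=X+J\xi,\tag{6}$$
where $X$ is uniform on $\Lambda$ and independent of $\xi$. Here $J$ is linear and adds each node residual $\xi_v$ to coordinate $v$. At $\theta=0$, the vector $O$ is uniform on the whole space.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $2^a\ge160d/\varepsilon^2$. Suppose the attributes give $\Lambda$ codimension $k\ge a\varepsilon n/4$. Then $B(0,\theta)\ge a\varepsilon n/14$ for every $\theta\ge10ad$.*

**Proof.** Let $\pi$ be the law of $\xi$. By (6) and subadditivity of the square root,
$$e^{-B(0,\theta)}\le2^{-k/2}\sum_\xi\sqrt{\pi(\xi)}\le2^{-k/2}\big(1+2^{5ad}e^{-\theta/2}\big)^{n}\big(1+2^{6a}e^{-\theta/(2d)}\big)^{|E|}.$$
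Since $e^5>2^7$, both brackets are at most $1+2^{-a}$. Also $n+|E|\le2dn$. Therefore
$$B(0,\theta)\ge\frac{\log2}{8}\,a\varepsilon n-2dn\,2^{-a}\ge\Big(\frac{\log2}8-\frac1{80}\Big)a\varepsilon n\ge\frac{a\varepsilon n}{14}.\qquad\square$$

We can now prove the main result.

**Proposition 3** (Separator law). *Let $G$ be any graph with $n$ nodes and maximum degree at most $d$. Let $R\ge1$ and $s=s_R(G)\ge1$. If*
$$M\ge20\,d\,\log_2\!\big(320\,d\,n^2/s^2\big),\tag{7}$$
*then*
$$\frac{Ms}{560\,d}\;\le\;\Gamma(G,R,M)\;\le\;Ms.$$
*The lower bound is achieved by a model with two parameter values. In that model, every $R$-disjoint learner has error at least $Ms/(560d)$ with probability at least $1/2$ under one of the two values. The joint MLE returns the true value with probability at least $1-e^{-Ms/(560d)}$ under both.*

**Proof.** The upper bound is Proposition 1 ii).

For the lower bound, let $a=\lfloor M/(20d)\rfloor$. By (7), $2^a\ge160d(n/s)^2$ and $a\ge M/(40d)$. Use the parity template with $\Theta=\{0,10ad\}$, which has strength at most $M$.

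Take the matrices of Lemma 1. Choose $A_v$ so that the first $b_v$ coordinates of $A_vz_v$ equal $\sum_{e\ni v}A_{v,e}z_{v,e}$, and the other $b-b_v$ are distinct coordinates of the private block. Then $\Lambda$ has codimension at least $as/4$, and it projects onto $(\mathbb F_2^b)^U$ for every $R$-scattered $U$. Lemma 2 with $\varepsilon=s/n$ gives
$$B(0,10ad)\ge\frac{as}{14}\ge\frac{Ms}{560d}.$$
This also proves the claim about the MLE.

If $U$ is $R$-scattered, then $X^U$ is uniform. By (6),
$$O^U\text{ is uniform for every }\theta.\tag{8}$$

Finally, fix the random seed of a disjoint learner. The probability of any sequence of queries and answers is $P_\theta(O^U=\mathbf o^U)$, where $U$ is the set queried. By (8), this does not depend on $\theta$. The output therefore has the same law under both parameter values, so under one of them it is wrong with probability at least $1/2$. □

Overlapping components do not help a composite likelihood. By (8), any weighted sum of terms $\log P_\theta(O^S\mid O^{S'})$ with $|S\cup S'|\le R$ is constant in $\theta$, even if the sets cover the graph many times. This includes the observed-data version of the generalized pseudolikelihood of Xiang and Neville, whenever each component together with its boundary has at most $R$ nodes.

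Some condition like (7) is necessary (see Appendix A.3 for the proof).

**Proposition 4.** *If $G$ is a path, then $\Gamma(G,R,M)\le n\,e^{2M}(1-e^{-M})^{R-1}$.*

A path with $n>R$ has $s=\lfloor n/(R+1)\rfloor$, so (7) asks for $M$ of order $\log R$. At $M=\frac12\log R$, Proposition 4 gives $\Gamma/(Ms)\to0$ as $R\to\infty$.

### 3.3 Asymptotic Consistency

Now let $G_n$ be graphs with $n\to\infty$ nodes and degree at most $d$. A model on this sequence has fixed templates, label set, $\Theta$ and $L$. Its attributes may vary with $n$.

We call the model *exponentially identifiable* if, for all $\theta_0\in\Theta$ and $\delta>0$,
$$\liminf_{n\to\infty}\ \frac1n\inf_{\|\theta-\theta_0\|\ge\delta}B(\theta_0,\theta)>0.\tag{9}$$
This plays the role of the usual well-separated maximum condition. By Proposition 2, the joint MLE is consistent for every such model.

The next lemma shows that the parity template can satisfy (9) on a whole interval (see Appendix A.2 for the proof).

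**Lemma 3.** *Under the hypotheses of Lemma 2, let $\Theta=[10ad,\,10ad+1]$. There are constants $c,C>0$, depending only on $a$, $d$ and $\varepsilon$, such that for all $\theta,\theta',\theta_0\in\Theta$ and $t>0$,*
$$B(\theta,\theta')\ge cn(\theta-\theta')^2,\qquad P_{\theta_0}\big(\sqrt n\,|\hat\theta-\theta_0|\ge t\big)\le Ce^{-ct^2/2}.$$

**Proposition 5.** *For any bounded-degree sequence $G_n$ and any sizes $R_n\ge1$, the following are equivalent:*

*i) $s_{R_n}(G_n)=o(n)$.*

*ii) The piecewise estimator with component size $R_n$ is consistent for every exponentially identifiable model.*

*iii) Every exponentially identifiable model has a consistent $R_n$-disjoint learner.*

*If i) fails, there is a one-parameter pairwise model with independent clique features in which the joint MLE is $\sqrt n$-consistent. In that model, for infinitely many $n$, the output of every $R_n$-disjoint learner has a law that does not depend on the parameter.*

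**Proof.** Assume i). The strength is bounded by $L\max_\Theta\|\theta\|$. Proposition 2 with $t=\log n$ gives $B(\theta_0,\tilde\theta)=o(n)$ with probability tending to one. Condition (9) then gives ii), and ii) implies iii).

If i) fails, there is an $\varepsilon\in(0,1]$ with $s_{R_n}(G_n)\ge\varepsilon n$ for infinitely many $n$. Fix $a$ with $2^a\ge160d/\varepsilon^2$, and use the parity template with the interval $\Theta$ of Lemma 3. For those $n$, choose the attributes from Lemma 1 as in the proof of Proposition 3. For all other $n$, take $A_v=0$, so that $\Lambda=\{0\}$.

In both cases $\Lambda$ has codimension at least $a\varepsilon n/4$. Lemma 3 shows that the model is exponentially identifiable and that the MLE is $\sqrt n$-consistent. For the infinitely many $n$ above, (8) holds. So the output of a disjoint learner has a law independent of $\theta$, and iii) fails. □

## 4 Examples

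### 4.1 Expanders and Random Graphs

Suppose every set $S$ of at most $n/2$ nodes has at least $h|S|$ boundary edges. Random $d$-regular graphs with $d\ge3$ have this property with high probability, for some fixed $h>0$ (Bollobás, 1988).

Let $R\le n/2$, and let $W$ be an $R$-separator. Every edge leaving a component of $G-W$ ends in $W$, so $h(n-|W|)\le d|W|$. Hence
$$s_R(G)\ge\frac{hn}{d+h}.$$
One fixed template therefore defeats all learners with components of up to $n/2$ nodes, while joint learning attains the parametric rate.

The synthetic experiments of Xiang and Neville use Erdős–Rényi graphs with mean degree 5 or 10. For any fixed mean degree above 1, such a graph contains with high probability an induced bounded-degree expander on a linear number of nodes (Krivelevich, 2018). Placing the parity template on that subgraph, with no cliques elsewhere, defeats components of size $\gamma n$ for some $\gamma>0$.

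### 4.2 Planar Networks and Grids

Planar graphs satisfy $s_R(G)=O(n/\sqrt R)$ (Lipton and Tarjan, 1980). On bounded-degree planar networks, any $R_n\to\infty$ thus suffices for all exponentially identifiable models, including at phase transitions.

On the square grid, a set $S$ of at most $n/2$ nodes has at least $\sqrt{|S|}$ boundary edges (Bollobás and Leader, 1991). The counting above gives $s_R\ge n/(5\sqrt R)$ for $R\le n/2$. Deleting evenly spaced rows and columns gives $s_R\le2n/\sqrt R$ for all $R$. So for $R\le n/2$ and $M\ge80\log_2(32000R)$,
$$\Gamma(G,R,M)\asymp\frac{Mn}{\sqrt R}.$$

Because the bounds match, enlarging the components can matter at every scale. Choose an absolute constant $K$ with $s_{KR}\le s_R/4480$, and take the model of Proposition 3. A learner with components of size $R$ learns nothing, although it may read all but a fraction $2/\sqrt R$ of the grid. By Proposition 2, the piecewise estimator with components of size $KR$ errs with probability at most $2e\cdot e^{-Ms_R/4480}$.

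## 5 Related Work

Xiang and Neville (2011) compare joint and disjoint learning for fully labeled networks. With partial observations, Comets and Gidas (1992) prove consistency of maximum likelihood on lattices irrespective of phase transitions, and Rydén (1994) analyzes block likelihoods for hidden Markov chains. Estimator (3) is a form of piecewise training (Sutton and McCallum, 2005). Propositions 1 and 2 combine two standard devices: cutting a graph to approximate its partition function, as in Jung and Shah (2007), and the affinity bound of Barron and Cover (1991). When condition i) of Proposition 5 holds for every $R_n\to\infty$, the sequence is hyperfinite in the sense of Elek (2007).

Locally uninformative distributions are familiar from planted constraint satisfaction (Feldman et al., 2015). Kumar et al. (2026) show that locally indistinguishable distributions are hard to learn by local statistical queries, and discuss examples from physics. Those examples come with their own geometry. Proposition 3 applies to any prescribed bounded-degree graph and determines the order of the divergence that can be hidden on it.

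The idea behind Lemma 1, that expansion lets a generic local linear map evade a global dimension count, comes from Bartholdi's (2019) work on cellular automata over non-amenable groups. The checks in Appendix A.1 form a graph code in the style of Tanner (1981). Separators are known to limit the dimension of local codes (Bravyi et al., 2010; Baspin and Krishna, 2022). Baspin (2023) relates code parameters to expanding subgraphs and proves converses, including tightness of the classical bound on Euclidean lattices. To our knowledge, the constant-factor converse on an arbitrary bounded-degree graph, with $O(\log(2n/s))$ bits per node, is new.

The proof of Lemma 1 borrows fractional partitions (see Lovász, 2012), the randomized rounding of Kleinberg and Tardos (2002), and the percolation method for counting connected sets (Kesten, 1982). It also uses a variant of the spanning-tree grouping of Chekuri et al. (2004). The tail bound in Lemma 3 follows the likelihood ratio method of Ibragimov and Has'minskii (1981).

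## 6 Conclusion

For partially observed Markov networks on bounded-degree graphs, and under condition (7), the worst-case cost of learning from subgraphs is proportional to the interaction strength times the size of a smallest separator. Joint learning can then make the difference between consistency and no information at all. Decay of correlations among the labels does not prevent this.

Our lower bounds concern the worst template and attributes, and many particular models will be easier. They are also statistical: we do not claim that the joint MLE can be computed efficiently. Two questions remain open. One is the size of $\Gamma$ on general graphs below the strength (7). The other is the sharp dependence on the degree.

## A Appendix

### A.1 Construction of the Local Map

**Proof of Lemma 1.** Put $\varepsilon=s/n<1$. Call a node set *small* if it is nonempty and has at most $R$ nodes. Let $c_R(H)$ be the least number of edges whose deletion leaves a graph $H$ with only small components. Removing one endpoint of each deleted edge shows that $c_R(G)\ge s$.

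*Step 1: an expanding subgraph.* Start with $H=G$. While $H$ contains a small set $S$ with at most $\varepsilon|S|/2$ boundary edges in the current $H$, remove $S$ from $H$. This cuts at most $\varepsilon n/2=s/2$ edges in total. The final induced subgraph therefore satisfies
$$c_R(H)\ge s/2,\qquad |\partial S|>\varepsilon|S|/2\quad\text{for every small }S\subseteq V(H).\tag{10}$$
From here on, edge boundaries $\partial S$ and degrees refer to this $H$. By (10), every connected component of $H$ has more than $R$ nodes.

*Step 2: fractional weights.* Fix a component $K$ of $H$. Consider the linear program that maximizes $w(K)$ over node weights $w\ge0$, subject to $w(S)\le|\partial S|$ for all small $S\subseteq K$. By duality, its value equals $\sum_S\mu_S|\partial S|$ for some $\mu\ge0$ on the small sets with $\sum_{S\ni v}\mu_S\ge1$ for every $v\in K$.

Give each small set an independent exponential clock of rate $\mu_S$, and assign each node to the earliest set that contains it. The resulting classes are small. An edge $uv$ joins different classes only if the earliest set meeting $\{u,v\}$ contains just one of its endpoints. This has probability
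$$\frac{\sum_{S:\,uv\in\partial S}\mu_S}{\sum_{S:\,S\cap\{u,v\}\ne\emptyset}\mu_S}\le\sum_{S:\,uv\in\partial S}\mu_S.$$
Summing over edges shows that the value of the program is at least $c_R(K)$. Scaling an optimal solution down gives a feasible $w$ with $w(K)=c_R(K)$, which is an integer.

*Step 3: integer weights.* List the nodes $v_1,\dots,v_m$ of $K$ in order of first visit by a depth-first tour of a spanning tree. Put $W_j=\sum_{i\le j}w(v_i)$ and
$$\tau(v_j)=\lfloor W_j\rfloor-\lfloor W_{j-1}\rfloor.$$
Then $\tau(K)=c_R(K)$. On any cyclic interval of the list, $\tau-w$ is a difference of two fractional parts, because $W_m$ is an integer. It is therefore less than $1$.

Suppose a small set $S\subset K$ consists of $r$ maximal cyclic intervals. Then $2r$ cyclically consecutive pairs have exactly one member in $S$. The tour crosses $\partial S$ between the members of each such pair, and it uses each tree edge twice. Hence $r\le|\partial S|$, and $\tau(S)\le w(S)+r\le2|\partial S|$.

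Doing this in every component gives nonnegative integers with
$$\tau(V(H))=c_R(H)\ge s/2,\qquad \tau(S)\le2|\partial S|\quad\text{for every small connected }S.\tag{11}$$

*Step 4: counting small sets.* Delete the edges of $H$ independently with probability $q=\varepsilon/2<1/2$. A small connected set $S\ni v$ is the component of $v$ with probability at least $(1-q)^{|S|}q^{|\partial S|}$. Indeed, it suffices to keep a spanning tree of $S$ and delete $\partial S$.

By (10), $|S|<|\partial S|/q$. Also $(1-q)^{1/q}\ge1/4$. The events for different $S$ are disjoint, so
$$\sum_{S\ni v\text{ small, connected}}(\varepsilon/8)^{|\partial S|}\le1.\tag{12}$$

*Step 5: random matrices.* For $v\in V(H)$, put $b_v=a(3\deg v+\tau(v))$. Applying (11) to $\{v\}$ gives $b_v\le5ad$. For the edges of $H$, choose the matrices $A_{v,e}$ independently and uniformly. Set $b_v=0$ outside $H$, and $A_{v,e}=0$ for edges outside $H$.

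A *check* is a vector $\lambda=(\lambda_v)$, with $\lambda_v\in\mathbb F_2^{b_v}$, that annihilates the image of (4). Equivalently,
$$A_{u,e}^\top\lambda_u+A_{v,e}^\top\lambda_v=0\quad\text{for every edge }e=uv\text{ of }H.\tag{13}$$
Its support is the set of nodes with $\lambda_v\ne0$.

Fix a small connected $S$, and let $D$ be the sum of its degrees. At most $2^{a(3D+\tau(S))}$ vectors have support exactly $S$. For each of them, the left sides of (13) on the $(D+|\partial S|)/2$ edges meeting $S$ are independent and uniform in $\mathbb F_2^{6a}$. So a check with support $S$ exists with probability at most
$$2^{a(3D+\tau(S))}\,2^{-3a(D+|\partial S|)}\le2^{-a|\partial S|},$$
where we used (11).

Call a node *bad* if it lies in the support of a check whose support is small and connected. We have $|\partial S|\ge1$ for every small $S$, and $2^{-a}\le\varepsilon/8$. By (12), each node is bad with probability at most
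$$\frac{8\cdot2^{-a}}{\varepsilon}\le\frac{\varepsilon}{20d}.$$
Fix a choice of matrices with at most $s/(20d)$ bad nodes. Discard the output coordinates at those nodes, resetting their $b_v$ to zero.

*Step 6: the two properties.* Before discarding, the target space had dimension $6a|E(H)|+a\,\tau(V(H))$. Discarding removes at most $5ad\cdot s/(20d)=as/4$ dimensions. The image has dimension at most $6a|E(H)|$. By (11), its codimension is at least $as/2-as/4=as/4$. This proves i).

Suppose ii) fails for an $R$-scattered set $U$. Then the map before discarding has a nonzero check supported on nodes of $U\cap V(H)$ that are not bad. Restrict this check to one connected component of its support. The restriction still satisfies (13), because no edge joins two components of the support. Its support is connected and lies in $U$, so it is small. Its nodes are therefore bad, a contradiction. □

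### A.2 Rate of the Joint MLE

**Proof of Lemma 3.** All constants below are positive and depend only on $a$, $d$ and $\varepsilon$. Let $f_\theta(\mathbf o)=P_\theta(\mathbf o)/P_0(\mathbf o)$, where $P_0$ is uniform, and let $D(\theta)=E_\theta\log f_\theta(O)$. By Lemma 2, $D(\theta)\ge2B(0,\theta)\ge a\varepsilon n/7$ on $\Theta$.

*Step 1: $D$ grows linearly.* A node residual can be generated by drawing it uniformly with probability
$$\eta(\theta)=\frac{2^b}{2^b+e^\theta-1}$$
and setting it to zero otherwise. Edge residuals have the same form, with a probability that also decreases in $\theta$.

Let $\theta'<\theta$. Residuals at $\theta'$ can then be obtained by adding independent variables of this form to residuals at $\theta$. By (6), $P_{\theta'}$ arises from $P_\theta$ in two stages. First, each $O_v$ is independently replaced by a uniform value with probability
$$\rho=\frac{\eta(\theta')-\eta(\theta)}{1-\eta(\theta)}\ge c_1(\theta-\theta').$$
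Second, an independent vector is added. The second stage cannot increase the KL divergence from the uniform law.

Let $T$ be the set of nodes not replaced in the first stage, and fix an ordering of $V$. For each value of $T$, the Shannon entropy satisfies
$$\mathsf H(O^T)\ge\sum_{v\in T}\mathsf H(O_v\mid O_u,\ u<v).$$
The average of $\mathsf H(O^T)$ over $T$ is therefore at least $(1-\rho)\mathsf H(O)$. Convexity of the KL divergence gives
$$D(\theta')\le(1-\rho)\big(nb\log2-\mathsf H(O)\big)=(1-\rho)D(\theta).$$
Hence
$$D(\theta)-D(\theta')\ge c_2\,n(\theta-\theta').\tag{14}$$

*Step 2: concentration.* The function $f_\theta$ is invariant under translation by $\Lambda$, so $f_\theta(O)=f_\theta(J\xi)$. Shifting one residual changes $\pi(\xi)$ by a factor between $e^{-\theta}$ and $e^\theta$. By (6), the corresponding shift of $\mathbf o$ changes $f_\theta(\mathbf o)$ by a factor in the same range.

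Thus $\log f_\theta(O)$ is a function of at most $2dn$ independent variables, and changing one of them alters it by at most $10ad+1$. The bounded differences inequality (McDiarmid, 1989) states that $Ee^{t(g-Eg)}\le\exp(t^2\sum_i\Delta_i^2/8)$ when the $i$th variable can change $g$ by at most $\Delta_i$. It follows that for all real $t$,
$$E_0f_\theta^{1+t}=E_\theta e^{t\log f_\theta}\le\exp\{tD(\theta)+\kappa nt^2\},\tag{15}$$
for a constant $\kappa$.

*Step 3: the divergence.* For $0\le u\le1/2$, Hölder's inequality and (15) give
$$e^{-B(\theta,\theta')}\le\big(E_0f_\theta^{1/(1+u)}\big)^{\frac{1+u}2}\big(E_0f_{\theta'}^{1/(1-u)}\big)^{\frac{1-u}2}\le\exp\Big\{-\frac u2\big(D(\theta)-D(\theta')\big)+2\kappa nu^2\Big\}.$$
Take $u=c_3(\theta-\theta')$ with $c_3=\min\{1/2,\ c_2/(8\kappa)\}$. By (14), $B(\theta,\theta')\ge cn(\theta-\theta')^2$ with $c=c_2c_3/4$.

*Step 4: the MLE.* Let $F=\sum_C\phi^C$, a sum of at most $2dn$ independent variables in $[0,1]$. The score is
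$$\ell_\theta(O)=\partial_\theta\log P_\theta(O)=E_\theta[F-E_\theta F\mid O].$$
By Jensen's inequality, $E_\theta\ell_\theta^4\le3(2dn)^2$. With $Q_\theta=\sqrt{P_\theta(O)/P_{\theta_0}(O)}$, two applications of the Cauchy–Schwarz inequality give
$$E_{\theta_0}|\partial_\theta Q_\theta|=\frac12\sum_{\mathbf o}\sqrt{P_\theta P_{\theta_0}}\,|\ell_\theta|\le\frac12e^{-B(\theta_0,\theta)/2}\big(E_\theta\ell_\theta^4\big)^{1/4}\le c_4\sqrt n\,e^{-cn(\theta-\theta_0)^2/2}.$$

Let $r>0$ with $\theta_0+r\in\Theta$. If $\hat\theta\ge\theta_0+r$, then
$$1\le Q_{\hat\theta}\le Q_{\theta_0+r}+\int_{\theta_0+r}^{\max\Theta}|\partial_\theta Q_\theta|\,d\theta.$$
By Markov's inequality, this event has probability at most
$$e^{-cnr^2}+c_4\sqrt n\int_r^\infty e^{-cnx^2/2}\,dx\le c_5\,e^{-cnr^2/2}.$$
The event $\hat\theta\le\theta_0-r$ is treated in the same way. Setting $r=t/\sqrt n$ completes the proof. □

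### A.3 Weak Interactions on a Path

**Proof of Proposition 4.** Number the nodes $1,\dots,n$ along the path, and put $\beta=e^{2M}(1-e^{-M})^{R-1}$. Fix a parameter value and $i>R$, and let $j=i-R$.

Given $o_{j+1},\dots,o_{i-1}$, the labels form a Markov chain. Each transition probability is proportional to $\Psi(y,y')h(y')$, where $h\ge0$ and the edge potential satisfies $\max\Psi/\min\Psi\le e^M$. Each row of the transition matrix thus lies between $e^{-M}\nu$ and $e^M\nu$, where $\nu=h/\sum h$. So each transition contracts the oscillation of a function by a factor $1-e^{-M}$.

For the same reason, the values of $y\mapsto P(o_i\mid y_{i-1}=y)$ lie within a factor $e^{2M}$ of one another. Applying $R-1$ transitions to this function gives
$$g(y)=P(o_i\mid y_j=y,\ o_{j+1},\dots,o_{i-1}),\qquad \frac{\max g}{\min g}\le1+\beta.$$
Both $P(o_i\mid o_1,\dots,o_{i-1})$ and $P(o_i\mid o_{j+1},\dots,o_{i-1})$ are averages of $g$. Their logarithms therefore differ by at most $\beta$.

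Now let $\theta$ and $\theta'$ agree on all $R$-scattered sets, and hence on all intervals of at most $R$ nodes. The two values of $\log P(o_i\mid o_1,\dots,o_{i-1})$ coincide for $i\le R$, and differ by at most $2\beta$ for $i>R$. By the chain rule, the KL divergence is at most $2n\beta$. Therefore $B(\theta,\theta')\le n\beta$. □
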